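\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\title{Convergence Conditions for Type-K Monotone Systems beyond Homogeneity and Nonexpansiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deplano, Franceschelli and Giua proved that all trajectories of a smooth, type-K monotone and plus-homogeneous system converge to stable equilibria, provided that an equilibrium exists. We obtain the same conclusion on $\R^n$, in continuous and discrete time, under a weaker condition that does not imply nonexpansiveness in any norm. For a smooth map, it asks that each Jacobian matrix become substochastic after a diagonal rescaling, which may depend arbitrarily on the state as long as its condition number is bounded. Convergence persists under bounded communication delays and persistent asynchronous updates.

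For smooth type-K monotone systems on an open box we also prove a neutral Markus--Yamabe theorem: if no Jacobian matrix has an unstable eigenvalue, then every bounded trajectory approaches the equilibrium set, although it need not converge. Finally, on $\R^n$, bounded trajectories converge to stable equilibria under every constant input if and only if the equilibria are stable under every constant input. A five-agent example shows that stability without inputs is not enough.
\end{abstract}

\section{Introduction}

A monotone system is \emph{type-K} if a strict inequality in one component of two ordered states is never lost. Deplano, Franceschelli and Giua~\cite{DFG} call such a system \emph{K-topical} if it is also \emph{plus-homogeneous}, that is, if its flow commutes with translations along $\one=(1,\dots,1)$. Their main result \cite[Theorem~1]{DFG} says that, if a smooth K-topical system has an equilibrium, then each trajectory converges to a stable one.

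We study how far plus-homogeneity can be relaxed. Let $g$ be the \emph{drift} of the system: $g=f$ for $\dot x=f(x)$, and $g=f-\mathrm{id}$ for $x(t+1)=f(x(t))$. Let $\nm{\cdot}$ be the sup-norm. We ask that for all distinct states $x\le y$ there be \emph{one} index $i$ with $y_i>x_i$ and
\begin{equation}\label{eq:damp}
\kappa\,(y_i-x_i)\ge\nm{y-x},\qquad g_i(y)\le g_i(x),
\end{equation}
and we then call the system \emph{$\kappa$-damped}. K-topical systems satisfy this with $\kappa=1$. We allow any $\kappa\in[1,\infty]$, the first inequality being void for $\kappa=\infty$.

\subsection{Main contributions}
All results concern type-K monotone systems on an open box, given by a continuous map or a locally Lipschitz vector field. The main one has two levels (Theorem~\ref{th:main}):
\begin{itemize}
\item On $\R^n$, the conclusion of \cite[Theorem~1]{DFG} holds for every finite $\kappa$, also with bounded communication delays and persistent asynchronous updates.
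\item For $\kappa=\infty$, and under a still weaker sign condition, every bounded trajectory approaches the equilibrium set.
\end{itemize}
For smooth systems, damping can be tested on one Jacobian matrix at a time (Theorem~\ref{th:jac}):
\begin{itemize}
\item Finite $\kappa$ means that at each $x$ there is $v\in[1,\kappa]^n$ with $Dg(x)v\le0$. Plus-homogeneity requires $Dg(x)\one=0$.
\item Infinite $\kappa$ means that no Jacobian matrix has an unstable eigenvalue.
\end{itemize}
We also give a necessary and sufficient condition (Theorem~\ref{th:exact}):
\begin{itemize}
\item On $\R^n$, all bounded trajectories converge to stable equilibria for every constant input exactly when all equilibria are stable for every constant input. The same holds with stubborn agents in place of inputs.
\end{itemize}

\subsection{Literature review}
Convergence under plus-homogeneity was proved by Angeli and Sontag~\cite{AS} for strongly monotone flows, and by Hu and Jiang~\cite{HJ} without strong monotonicity. Jiang~\cite{J96} treated subhomogeneous type-K maps. Lins~\cite{Lins} extended Jiang's theorem to precompact orbits in solid cones of Banach spaces, and obtained linear rates for nonexpansive piecewise affine maps. The recent work~\cite{DGF} relaxes nonexpansiveness within a fixed non-Euclidean norm. Jiang and Zhao~\cite{JZ} need no homogeneity, but assume that all trajectories are uniformly stable. For sup-norm nonexpansive iterations, bounded delays and asynchronous updates were handled by Tseng, Bertsekas and Tsitsiklis~\cite{TBT}. These theorems start from control of the distance between solutions, which we do not assume. Jiang also studied systems in which only the equilibria are assumed stable, in dimensions three and four~\cite{J34} and in the analytic case~\cite{Jan}.

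Pointwise spectral conditions are the subject of the Markus--Yamabe problem. A general vector field with Hurwitz Jacobian everywhere can have a periodic orbit~\cite{BL}. A monotone one on a box has at most one equilibrium by the Gale--Nikaido theorem~\cite{GN}, and this equilibrium is globally attracting if all trajectories are bounded~\cite{J94}. We know of no earlier result for the neutral case that allows both continua of equilibria and reducible Jacobians with a state-dependent zero pattern.

Several of our tools are borrowed. The componentwise bounds of a limit set are a classical device, used also in~\cite{DFG,J94}. For $\kappa=\infty$, condition~\eqref{eq:damp} is the $P_0$-property of $-g$ on ordered pairs, and its Jacobian test is due to Mor\'e and Rheinboldt~\cite{MR}. The path in our proof of Theorem~\ref{th:jac} resembles those of small-gain theory~\cite{DRW}. Lemma~\ref{lem:unst} adapts an argument of Dancer and Hess~\cite{DH}, and one counterexample is a variant of that of Sontag and Wang~\cite{SW}.

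\subsection{Structure of the paper}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} proves the convergence theorem and Section~\ref{sec:ver} the Jacobian tests. Section~\ref{sec:mas} deals with inputs, stubborn agents and consensus. Section~\ref{sec:ex} contains examples and counterexamples, and Section~\ref{sec:end} concludes.

\section{Notation and preliminaries}\label{sec:pre}

Inequalities between vectors are componentwise, and so are the maximum $\vee$ and the minimum $\wedge$. We write $[a,b]=\{x:a\le x\le b\}$, and $\one_S$ for the indicator vector of a set $S$ of indices. A \emph{box} is a product of intervals. Time ranges over $\R$ or $\mathbb Z$, and time intervals are understood accordingly.

\subsection{Dynamical systems}
The following assumptions hold throughout.
\begin{assum}\label{as:box}
The state space $\X\subseteq\R^n$ is an open box.
\end{assum}
\begin{assum}\label{as:K}
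The drift $g$ satisfies the Kamke condition
\begin{equation}\label{eq:K}
x\le y,\quad x_i=y_i\quad\Rightarrow\quad g_i(x)\le g_i(y).
\end{equation}
In continuous time, $f$ is locally Lipschitz. In discrete time, $f:\X\to\X$ is continuous and $f_i$ is strictly increasing in $x_i$.
\end{assum}
Given this regularity, Assumption~\ref{as:K} is type-K monotonicity. The equilibrium set is $\F=g^{-1}(0)$, and stability is meant in the sense of Lyapunov. A trajectory is \emph{bounded} if it stays in a compact subset of $\X$, hence in a compact box inside $\X$.

\subsection{Multi-agent systems}
Regard $x_i$ as the state of agent $i$. Let $\Delta x_i(t)$ denote $\dot x_i(t)$ or $x_i(t+1)-x_i(t)$. Fix an integer $B\ge1$ and $\beta\in(0,1]$. Let $\overline x^{\,i}(t)$ be the vector whose $i$-th entry is $x_i(t)$ and whose $j$-th entry, for $j\ne i$, is the maximum of $x_j$ over $[t-B,t]$. Define $\underline x^{\,i}(t)$ in the same way with minima.

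\begin{defn}[Asynchronous trajectory]
Let $x$ take values in $\X$ and be defined on a time interval $J$ and on the preceding $B$ time units. It is an \emph{asynchronous trajectory} on $J$ if, for each $i$,
\begin{equation}\label{eq:async}
\lambda_i(t)\,g_i(\underline x^{\,i}(t))\le\Delta x_i(t)\le\lambda_i(t)\,g_i(\overline x^{\,i}(t))
\end{equation}
for a measurable gain $\lambda_i(t)\in[0,1]$ whose integral, or sum, over $[t,t+B)$ is at least $\beta$ whenever $t,t+B\in J$.

In continuous time, $x$ is continuous, it is locally absolutely continuous on $J$, and \eqref{eq:async} holds almost everywhere on $J$. In discrete time, \eqref{eq:async} holds whenever $t,t+1\in J$.
\end{defn}
By default $J=[0,\infty)$. If $J=(-\infty,0]$, the trajectory is \emph{ancient}. By \eqref{eq:K}, the definition covers agents that know their own state, read the other states with arbitrary delays up to $B$, and idle part of the time. Ordinary trajectories, which we call \emph{synchronous}, are included by taking $\lambda_i=1$ and a constant prehistory.

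\subsection{Damped systems}
\begin{defn}[Damping]
Let $\kappa\in[1,\infty]$. The system is \emph{$\kappa$-damped} on a box, by default $\X$, if for all distinct $x\le y$ in that box some $i$ with $y_i>x_i$ satisfies \eqref{eq:damp}.
\end{defn}
\begin{defn}[Repelling pair]
Let $a\le b$ be distinct points of $\X$ and $S=\{i:a_i<b_i\}$. The pair $(a,b)$ is \emph{repelling} if $g_i(a)\le0<g_i(b)$ for all $i\in S$, or if $g_i(a)<0\le g_i(b)$ for all $i\in S$.
\end{defn}
Damping becomes weaker as $\kappa$ grows, and an $\infty$-damped system has no repelling pair. The reflection $x\mapsto-x$ preserves the assumptions and all three definitions, so each one-sided statement below has a mirror image.

\begin{lem}\label{lem:top}
If $\X=\R^n$ and $g(x+\alpha\one)\le g(x)$ for all $x$ and $\alpha\ge0$, then the system is $1$-damped. In particular, K-topical systems on $\R^n$ are $1$-damped.
\end{lem}
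\begin{proof}
Given $x\le y$, choose $i$ with $y_i-x_i=\alpha=\nm{y-x}$. By \eqref{eq:K}, $g_i(y)\le g_i(x+\alpha\one)\le g_i(x)$.
\end{proof}

\section{Damped dynamical systems}\label{sec:main}

We first state the main theorem. Its proof follows four lemmas.

\begin{thm}[Convergence]\label{th:main}
Let Assumptions~\ref{as:box} and~\ref{as:K} hold.
\begin{enumerate}[label=$(\alph*)$]
\item Suppose that $\X=\R^n$, $\F\ne\emptyset$, and the system is $\kappa$-damped with $\kappa<\infty$. Then every equilibrium is stable and every trajectory, synchronous or asynchronous, converges to an equilibrium. For all $e\in\F$ and $t_0\ge0$,
\begin{equation}\label{eq:est}
\sup_{t\ge t_0}\nm{x(t)-e}\le\kappa\max_{t\in[t_0-B,t_0]}\nm{x(t)-e}.
\end{equation}
\item Suppose only that there is no repelling pair. Then all limit points of a bounded trajectory, synchronous or asynchronous, are equilibria.
\item In $(b)$, let $e$ be a limit point. If $e$ is stable and the trajectory is synchronous, it converges to $e$. If the system is $\kappa$-damped, with $\kappa<\infty$, on an open box containing $e$, then $e$ is stable and the trajectory converges to $e$ in the asynchronous case too.
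\end{enumerate}
\end{thm}

\begin{lem}[Compactness]\label{lem:comp}
Let $Q\subset\X$ be a compact box, and let continuous drifts $g^k$ converge to $g$ uniformly on $Q$. Let $x^k$ be asynchronous trajectories of $g^k$ on $[-T_k,0]$, with values in $Q$, common $B$ and $\beta$, and $T_k\to\infty$. Then a subsequence converges, uniformly on bounded intervals, to an ancient asynchronous trajectory of $g$.
\end{lem}
\begin{proof}
In discrete time, extract pointwise limits of the states and gains. In continuous time, \eqref{eq:async} gives the $x^k$ a common Lipschitz constant on $[-T_k,0]$. Along a subsequence, the states converge locally uniformly and the gains converge weakly-$*$ in $L^\infty$ on bounded intervals. The factors multiplying the gains in \eqref{eq:async} then converge locally uniformly. Hence the integrated form of \eqref{eq:async} passes to the limit, and so do the constraints on the gains.
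\end{proof}

\begin{lem}[Comparison]\label{lem:cmp}
Let $x$ be an asynchronous trajectory on $J$, and let $w\in\X$.
\begin{enumerate}[label=$(\roman*)$]
\item Suppose that, for each $i$, either $g_i(w)\le0$ or $x_i\le w_i$ at all times. If $x\le w$ on $[t_0-B,t_0]$ for some $t_0\in J$, then $x\le w$ at all later times.
\item Suppose that $x$ is ancient, $x\le w$ at all times, $x_i(0)=w_i$ and $g_i(w)\le0$. Then $x_i$ is constant.
\end{enumerate}
\end{lem}
\begin{proof}
Consider $i$ with $g_i(w)\le0$, and let $w[r]$ be $w$ with its $i$-th entry replaced by $r$. If $x\le w$ on $[t-B,t]$, then \eqref{eq:K} and \eqref{eq:async} give
\begin{equation}\label{eq:scalar}
\Delta x_i(t)\le\lambda_i(t)\,g_i(w[x_i(t)]).
\end{equation}

In discrete time, the function
\[
r\mapsto r+\lambda_i g_i(w[r])=(1-\lambda_i)r+\lambda_if_i(w[r])
\]
is strictly increasing, and is at most $w_i$ at $r=w_i$. Thus $x_i(t+1)\le w_i$, with strict inequality if $x_i(t)<w_i$. Both claims follow by induction.

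In continuous time, fix a compact time interval. Let $L$ be a Lipschitz constant of $g$ on a compact box containing $w$ and the relevant values of $x$. For $(i)$, let $m(t)$ be the maximum of $(x_j(s)-w_j)^+$ over all $j$ and all $s\in[t_0-B,t]$. For almost every $t\ge t_0$ with $x_i(t)>w_i$,
\[
\dot x_i(t)\le\lambda_i(t)\,g_i(\overline x^{\,i}(t)\vee w)\le L\,m(t).
\]
Hence $m(t)\le L\int_{t_0}^tm$, and $m=0$ by Gronwall's inequality. For $(ii)$, the gap $d=w_i-x_i\ge0$ satisfies $\dot d\ge-Ld$ by \eqref{eq:scalar}. So $d(0)=0$ forces $d=0$ at all earlier times.
\end{proof}

For K-topical systems, the points $e+\delta\one$ confine trajectories near an equilibrium $e$. The next lemma builds a substitute for them, using only continuity and \eqref{eq:K} from Assumption~\ref{as:K}.

\begin{lem}[Barrier]\label{lem:bar}
Let $e\in\F$ and $b\in\X$ be distinct, with $e\le b$. Let $S=\{i:e_i<b_i\}$ and $0<\delta<\min_{i\in S}(b_i-e_i)$. There is $w\in[e+\delta\one_S,b]$ such that:
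\begin{enumerate}[label=$(\roman*)$]
\item $g_i(w)\le0$ whenever $w_i<b_i$;
\item if there is no repelling pair, then $w_i=e_i+\delta$ for some $i\in S$;
\item if the system is $\kappa$-damped on $[e,b]$ with $\kappa<\infty$, then $\nm{w-e}\le\kappa\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $c=e+\delta\one_S$ and
\[
\mathcal Y=\{y\in[c,b]:\ g_i(y)>0\text{ whenever }y_i>c_i\}.
\]
This set contains $c$. It is closed under $\vee$, because $(y\vee y')_i=y_i>c_i$ implies $g_i(y\vee y')\ge g_i(y)>0$ by \eqref{eq:K}. Therefore its componentwise supremum $w$ is a limit of points of $\mathcal Y$.

$(i)$ Suppose that $w_j<b_j$ and $g_j(w)>0$. Take $y\in\mathcal Y$ close to $w$, and obtain $y'$ by raising its $j$-th entry slightly above $w_j$. Then $g_j(y')>0$ by continuity, and $g_i(y')\ge g_i(y)$ for $i\ne j$ by \eqref{eq:K}. So $y'\in\mathcal Y$, contrary to the definition of $w$.

$(ii)$ If $w_i>c_i$ for all $i\in S$, the same holds for some $y\in\mathcal Y$. Then $(e,y)$ is a repelling pair.

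$(iii)$ For $y\in\mathcal Y$, let $i$ be the index given by \eqref{eq:damp} for the pair $e\le y$. As $g_i(y)\le0$, we have $y_i=c_i$, and so $\nm{y-e}\le\kappa\delta$. Now let $y\to w$.
\end{proof}

The central step is a Liouville property. It does not require the equilibria to be stable.

\begin{lem}[Ancient trajectories]\label{lem:liou}
If there is no repelling pair, then every bounded ancient asynchronous trajectory is constant and equal to an equilibrium.
\end{lem}
\begin{proof}
Let $x$ be such a trajectory.

\emph{Step 1: the remote past accumulates at an equilibrium.}
Let $\mathcal A$ be the set of locally uniform limits of $x(\cdot-s_k)$ with $s_k\to\infty$. By Lemma~\ref{lem:comp}, it is a nonempty compact set of ancient asynchronous trajectories. It is invariant under the shifts $y\mapsto y(\cdot-s)$, $s\ge0$. By Zorn's lemma, it has a minimal nonempty closed invariant subset $\mathcal M$. Define
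\[
a_i=\min_{y\in\mathcal M}y_i(0),\qquad c_i=\max_{y\in\mathcal M}y_i(0).
\]
Then $a,c\in\X$, and by invariance all members of $\mathcal M$ take values in $[a,c]$.

Let $a_i<c_i$. No $y\in\mathcal M$ has a constant $i$-th component. Otherwise, the members with that constant component would form a nonempty closed invariant subset, equal to $\mathcal M$ by minimality, and we would have $a_i=c_i$. Choose $y\in\mathcal M$ with $y_i(0)=c_i$. Lemma~\ref{lem:cmp}$(ii)$ with $w=c$ shows that $g_i(c)>0$. By reflection, $g_i(a)<0$.

Since $(a,c)$ is not repelling, $a=c$. Thus $\mathcal M$ consists of one constant trajectory $e$. By \eqref{eq:async}, $\lambda_ig_i(e)=0$, and the lower bound on the gains gives $e\in\F$. We have found $s_k\to\infty$ such that
\begin{equation}\label{eq:win}
x(\cdot-s_k)\to e\quad\text{uniformly on }[-B,0].
\end{equation}

\emph{Step 2: the trajectory never leaves $e$.}
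Put $b=e\vee\sup_{t\le0}x(t)\in\X$ and suppose that $b\ne e$. Take $S$, $\delta$ and $w$ as in Lemma~\ref{lem:bar}. For each $i$, either $g_i(w)\le0$, or $x_i\le b_i=w_i$ at all times.

For large $k$, we have $x\le w$ on $[-s_k-B,-s_k]$. For $i\in S$ this follows from \eqref{eq:win} and $w_i\ge e_i+\delta$, and for $i\notin S$ from $w_i=b_i$. Lemma~\ref{lem:cmp}$(i)$ now gives $x\le w$ on $[-s_k,0]$, hence at all times. It follows that $b\le w$. But Lemma~\ref{lem:bar}$(ii)$ provides an index with $w_i=e_i+\delta<b_i$.

This contradiction shows that $x\le e$. By reflection, $x\ge e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
$(b)$ Let $x(t_k)\to e$ with $t_k\to\infty$. By Lemmas~\ref{lem:comp} and~\ref{lem:liou}, $e\in\F$ and, along a subsequence,
\begin{equation}\label{eq:win2}
x(t_k+\cdot)\to e\quad\text{uniformly on }[-B,0].
\end{equation}

$(c)$ The first claim follows from the definition of stability. For the second, let $\delta>0$ be so small that $e\pm2\kappa\delta\one$ lie in the given box. Lemma~\ref{lem:bar} with $b=e+2\kappa\delta\one$ gives $w$ with
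\[
e+\delta\one\le w\le e+\kappa\delta\one,\qquad g(w)\le0.
\]
By Lemma~\ref{lem:cmp}$(i)$ and reflection, a trajectory that is within $\delta$ of $e$ on $[t_0-B,t_0]$ stays within $\kappa\delta$ of $e$ afterwards. This proves stability and, together with \eqref{eq:win2}, convergence.

$(a)$ The confinement argument just given applies to every $e\in\F$ and every $\delta>0$, which yields \eqref{eq:est}. In particular, synchronous solutions exist for all $t\ge0$, all trajectories are bounded, and all equilibria are stable. Convergence follows from $(b)$ and $(c)$.
\end{proof}

\begin{rem}
By Lemma~\ref{lem:top}, part $(a)$ contains \cite[Theorem~1]{DFG} on $\R^n$. That theorem is stated on open convex domains. This case also follows when trajectories have compact closure in the domain, as convergence in the domain requires. Indeed, K-topical flows are sup-norm nonexpansive \cite[Lemma~1]{DFG}. So small open cubes centered at equilibria are invariant, and $(c)$ applies in them. The set of initial states with a convergent trajectory is therefore nonempty and open. It is closed by nonexpansiveness, hence it is the whole domain.
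\end{rem}

A rescaling argument gives a rate under an error bound.

\begin{cor}\label{cor:rate}
In Theorem~\ref{th:main}$(a)$, let $x(t)\to e^*$. Suppose that, near $e^*$, $g$ is Lipschitz and $\operatorname{dist}(z,\F)\le C\nm{g(z)}$. In discrete time, suppose also that $f_i(z)-\alpha z_i$ is nondecreasing in $z_i$ near $e^*$, for all $i$ and some $\alpha>0$. Then the convergence is exponential.
\end{cor}
\begin{proof}
Let $d(t)=\min_{e\in\F}\max_{s\in[t-B,t]}\nm{x(s)-e}$. By \eqref{eq:est}, $d(t')\le\kappa d(t)$ for $t'\ge t$, and $\nm{x(t)-e^*}\le(1+\kappa)d(t)$. It suffices to find $T$ with $d(t+T)\le d(t)/2$ for all $t\ge T$.

If there is none, choose $t_k\ge k$ with $d(t_k+k)>d_k/2$, where $d_k=d(t_k)$. Then $0<d_k\to0$. Let $e^k$ attain $d(t_k)$, so that $e^k\to e^*$, and set
\[
g^k(y)=\frac{g(e^k+d_ky)}{d_k},\quad y^k(s)=\frac{x(t_k+k+s)-e^k}{d_k}.
\]
A subsequence of $g^k$ converges locally uniformly to a Lipschitz drift on $\R^n$ that is $\kappa$-damped and satisfies Assumption~\ref{as:K}. The $y^k$ are asynchronous trajectories of $g^k$ on $[-k,0]$, of norm at most $\kappa$. By Lemmas~\ref{lem:comp} and~\ref{lem:liou}, a subsequence tends to an equilibrium of the limit drift. Along it,
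\[
\frac{d(t_k+k)}{d_k}\le C\nm{g^k(y^k(0))}+\max_{[-B,0]}\nm{y^k-y^k(0)}\to0,
\]
which is a contradiction.
\end{proof}

\section{How to verify damping}\label{sec:ver}

In this section $f$ is $C^1$. By \eqref{eq:K}, the matrix $A(x)=Dg(x)$ is Metzler, meaning that its off-diagonal entries are nonnegative. We say that $x$ has \emph{no unstable eigenvalue} if all eigenvalues of $A(x)$ have nonpositive real part. In discrete time, by the Perron--Frobenius theorem, this means that $Df(x)$ has spectral radius at most one.

\begin{thm}[Jacobian tests]\label{th:jac}
Let $f$ be $C^1$.
\begin{enumerate}[label=$(\alph*)$]
\item For $\kappa<\infty$, the system is $\kappa$-damped if and only if at each $x\in\X$ there is $v(x)\in[1,\kappa]^n$ with $A(x)v(x)\le0$.
\item (Cf.~\cite{MR}.) The system is $\infty$-damped if and only if no point of $\X$ has an unstable eigenvalue.
\end{enumerate}
\end{thm}
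\begin{proof}
The proof uses only that $g$ is $C^1$ and satisfies \eqref{eq:K}.

$(a)$ Suppose that the weights exist. Fix distinct $x\le y$ and $\varepsilon>0$, and put $m=\nm{y-x}$. Choose $h>0$ such that $\nm{A(p)-A(p')}\le\varepsilon/\kappa$ for all $p,p'\in[x,y]$ with $\nm{p-p'}\le\kappa h$. Define a polygonal path by $z(0)=x$ and
\[
\dot z(s)=v(z(kh)\wedge y),\qquad kh<s<(k+1)h.
\]
Let $p(s)=z(s)\wedge y$. Then $A(p(s))\dot z(s)\le\varepsilon\one$.

Let $T>0$ be the first time with $z(T)\ge y$, and choose $i$ with $z_i(T)=y_i$. All speeds lie in $[1,\kappa]$, so
\[
m/\kappa\le T\le y_i-x_i\le m.
\]
For almost every $s<T$, we have $\dot p_i=\dot z_i$ and $\dot p\le\dot z$. Since $A$ is Metzler, $\frac{d}{ds}g_i(p(s))\le\varepsilon$. Thus $g_i(y)\le g_i(x)+\varepsilon m$. Letting $\varepsilon\to0$ along a sequence on which $i$ is fixed proves \eqref{eq:damp}.

Conversely, apply \eqref{eq:damp} to $x$ and $x+hd$, where $0\ne d\ge0$, and let $h\downarrow0$. This shows that the linear drift $d\mapsto A(x)d$ is $\kappa$-damped. Lemma~\ref{lem:bar} for this drift, with $e=0$, $\delta=1$ and $b=2\kappa\one$, gives the weight vector.

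$(b)$ Suppose that there is no unstable eigenvalue, and fix distinct $x\le y$ and $\varepsilon>0$. The vector
\[
v(p)=(\varepsilon I-A(p))^{-1}\one=\int_0^\infty e^{t(A(p)-\varepsilon I)}\one\,dt
\]
has positive entries, is continuous in $p$, and satisfies $(A(p)-\varepsilon I)v(p)\le0$. On the compact box $[x,y]$, a constant multiple of it lies in $[1,\kappa_\varepsilon]^n$ for some finite $\kappa_\varepsilon$. The proof of $(a)$, applied to $g-\varepsilon\,\mathrm{id}$, gives $i$ with $y_i>x_i$ and $g_i(y)-g_i(x)\le\varepsilon(y_i-x_i)$. Let $\varepsilon\to0$ as before.

Conversely, if $x$ has an unstable eigenvalue, then $A(x)d=\sigma d$ for some $\sigma>0$ and $0\ne d\ge0$. The pair $x\le x+hd$ violates \eqref{eq:damp} for small $h>0$.
\end{proof}

No relation between the weights at different points is required. In particular, the test involves no derivative of $v$, unlike tests based on a state-dependent contraction metric.

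\begin{rem}\label{rem:perron}
Suppose that $x$ has no unstable eigenvalue, that $|A_{ij}(x)|\le c$ for all $i,j$, and that $A_{ij}(x)\ge1/c$ on the edges $(i,j)$, $i\ne j$, of a strongly connected graph. The Perron vector $v$ of $A(x)$ is positive and satisfies $A(x)v\le0$. On each edge, $v_j/c\le-A_{ii}(x)v_i\le cv_i$. Hence a multiple of $v$ lies in $[1,c^{2(n-1)}]^n$.
\end{rem}

\begin{cor}[Neutral Markus--Yamabe theorem]\label{cor:MY}
Let $f$ be $C^1$ and let no point of $\X$ have an unstable eigenvalue. Then every bounded trajectory, synchronous or asynchronous, approaches $\F$. If $A$ is irreducible at one of its limit points, it converges to that point, which is stable.
\end{cor}
\begin{proof}
The first claim follows from Theorems~\ref{th:jac}$(b)$ and~\ref{th:main}$(b)$. Near a point where $A$ is irreducible, Remark~\ref{rem:perron} holds with a common $c$. Apply Theorems~\ref{th:jac}$(a)$ and~\ref{th:main}$(c)$.
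\end{proof}

\section{Multi-agent systems}\label{sec:mas}

For a nonempty set $N$ of agents, the \emph{pinned system} $g^N$ has drift $g_i$ for $i\in N$ and zero otherwise, so the agents outside $N$ are stubborn. On $\R^n$ we also consider the systems $g+u$ with a constant input $u\in\R^n$. Both operations preserve Assumption~\ref{as:K}, plus-homogeneity and damping. We determine exactly when bounded trajectories converge to stable equilibria throughout either family.

\begin{lem}\label{lem:unst}
Let $(a,b)$ be a repelling pair and $S=\{i:a_i<b_i\}$. There are $z\in[a,b]$ and a nonempty $N\subseteq S$, with $g_i(z)=0$ for $i\in N$, such that:
\begin{enumerate}[label=$(\roman*)$]
\item $z$ is unstable for every drift $\tilde g$ that satisfies Assumption~\ref{as:K}, vanishes at $z$, and has $\tilde g_i=g_i$ for $i\in N$;
\item $g^N$ has a nonconstant bounded ancient synchronous trajectory.
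\end{enumerate}
\end{lem}
\begin{proof}
By reflection, assume that $g_i(a)\le0<g_i(b)$ for $i\in S$. The set
\[
\mathcal Z=\{z\in[a,b]:\ g_i(z)\le0\text{ whenever }z_i<b_i\}
\]
is compact and contains $a$, and $b$ is an isolated point of it. Let $z$ maximize $\sum_iz_i$ on $\mathcal Z\setminus\{b\}$, and put
\[
N=\{i:z_i<b_i,\ g_i(z)=0\}.
\]
If $N$ were empty, an entry with $z_i<b_i$ could be raised slightly within $\mathcal Z\setminus\{b\}$. So $N\ne\emptyset$.

Choose $r>0$ so small that $[z,z+r\one]\subset\X$, that $z_i+r<b_i$ for $i\in N$, and that the negative entries of $g(z)$ stay negative on $W=[z,z+r\one_N]$. By maximality of $z$,
\begin{equation}\label{eq:pos}
\max_{i\in N}g_i(w)>0\qquad\text{for all }w\in W\setminus\{z\}.
\end{equation}

$(i)$ For $0<\rho<r$, let $\Pi$ be the Euclidean projection onto the simplex $\{w\in W:\sum_i(w_i-z_i)=\rho\}$. By Brouwer's theorem, some $w$ satisfies $w=\Pi(w+g(w))$. It maximizes $\langle g(w),\cdot\rangle$ on the simplex. Hence $g_i(w)=\max_{j\in N}g_j(w)>0$ whenever $w_i>z_i$. If $w_i=z_i$, then $\tilde g_i(w)\ge\tilde g_i(z)=0$ by \eqref{eq:K}.

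Thus $\tilde g(w)\ge0$, and by monotonicity the $\tilde g$-trajectory from $w$ is nondecreasing. If it stayed in $[z,z+r\one]$, it would converge to a zero $e\ge w$ of $\tilde g$. Lowering the entries of $e$ outside $N$ to those of $z$ would give, by \eqref{eq:K}, a point violating \eqref{eq:pos}. So the trajectory leaves this cube. As $\rho$ is arbitrarily small, $z$ is unstable.

$(ii)$ Take $\tilde g=g^N$, and let $T_\rho$ be the last time at which the above trajectory lies in $W$. At time $T_\rho$, or $T_\rho+1$ in discrete time, its distance from $z$ is at least $r$. Since $z$ is an equilibrium, continuity gives $T_\rho\to\infty$ as $\rho\to0$, and keeps the state at time $T_\rho$ away from $z$. Shift $T_\rho$ to $0$ and pass to a subsequential limit. This yields an ancient synchronous trajectory in $W$ that ends at a point other than $z$. By \eqref{eq:pos}, it is not constant.
\end{proof}

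\begin{thm}[Necessary and sufficient conditions]\label{th:exact}
Let Assumptions~\ref{as:box} and~\ref{as:K} hold, and consider synchronous trajectories.
\begin{enumerate}[label=$(\alph*)$]
\item There is no repelling pair if and only if all bounded ancient trajectories of all pinned systems are constant.
\item Let $\mathcal S$ be the family of all pinned systems or, when $\X=\R^n$, the family $\{g+u:u\in\R^n\}$. Every bounded trajectory of every member of $\mathcal S$ converges to a stable equilibrium if and only if every equilibrium of every member of $\mathcal S$ is stable.
\end{enumerate}
\end{thm}
\begin{proof}
$(a)$ The points of a repelling pair of $g^N$ differ only in entries belonging to $N$, so they form a repelling pair of $g$. Necessity therefore follows from Lemma~\ref{lem:liou}, and sufficiency from Lemma~\ref{lem:unst}$(ii)$.

$(b)$ Necessity holds because equilibria are bounded trajectories. For sufficiency, suppose that some $\hat g\in\mathcal S$ has a repelling pair, and take $z$ and $N$ from Lemma~\ref{lem:unst} for $\hat g$. Then $z$ is an unstable equilibrium of $g^N$ in the first family, and of $\hat g-\hat g(z)$ in the second. This is excluded, so no member has a repelling pair. Theorem~\ref{th:main}$(b),(c)$ completes the proof.
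\end{proof}

\begin{cor}[Consensus]\label{cor:cons}
Let $\X=\R^n$, let $g(c\one)=0$ for all $c\in\R$, and suppose that there is no repelling pair. All trajectories, synchronous or asynchronous, converge to consensus states $c\one$ if and only if there are no other equilibria.
\end{cor}
\begin{proof}
Necessity is clear. For sufficiency, Lemma~\ref{lem:cmp}$(i)$ with $w=c\one$ and its mirror image bound every trajectory. Then \eqref{eq:win2} holds for some consensus state $e$. The same lemma with the points $e\pm\delta\one$ gives convergence.
\end{proof}

\section{Examples of application}\label{sec:ex}

\subsection{Dynamical systems}

\textbf{Damping without nonexpansiveness.}
Let $h(r)=2r+\sin r$, $s=x_2-h(x_1)$ and $g(x)=(s,-h(s))$. Then
\[
A(x)=\begin{bmatrix}-p&1\\pq&-q\end{bmatrix},\qquad p=h'(x_1),\quad q=h'(s),
\]
and $(p,q)$ takes every value in $[1,3]^2$. The weights $v=(1,p)$ show that the system is $3$-damped.

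The Jacobians at $(p,q)=(1,1)$ and $(2,2)$ add up to a matrix of determinant $-1$, which has a positive eigenvalue. If the flow were nonexpansive in some norm, both Jacobians would have nonpositive logarithmic norm, and so would their sum. This is impossible. Likewise, $\mathrm{id}+g/4$ is a $3$-damped type-K map, and the average of two of its Jacobians has an eigenvalue larger than one. So it is not nonexpansive in any norm.

\textbf{Convergence can fail for $\kappa=\infty$.}
The following is a variant of the example in~\cite{SW}. On $\X=(-\frac13,\frac13)^2\times\R$, consider
\[
\dot x_1=-\tfrac12x_1^3,\qquad\dot x_2=-\tfrac12x_2^3,\qquad\dot x_3=x_1+h(x_2),
\]
where now $h(r)=r+r^2\cos(\ln r^2)$ and $h(0)=0$. The function $h$ is $C^1$, with $h'(r)\ge1-2\sqrt2\,|r|>0$. The Jacobian is Metzler and triangular with nonpositive diagonal, so Corollary~\ref{cor:MY} applies. The bounded trajectory
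\[
x_2(t)=-x_1(t)=(t+16)^{-1/2},\qquad x_3(t)=\sin\ln(t+16)
\]
approaches $\F$ but has no limit.

\subsection{Multi-agent systems}

\textbf{Saturations and dead zones.}
Let $\gamma:\R^n\to\R^n$ be $C^1$, with Metzler Jacobians that satisfy Remark~\ref{rem:perron} everywhere for a common $c$. Let $g_i=\psi_i\circ\gamma_i$, where each $\psi_i$ is nondecreasing and Lipschitz, with constant less than $1/c$ in discrete time. Nondecreasing functions preserve the second inequality in \eqref{eq:damp}. Hence $g$ satisfies Assumption~\ref{as:K} and is $c^{2(n-1)}$-damped, and Theorem~\ref{th:main}$(a)$ applies whenever an equilibrium exists. The $\psi_i$ may be constant on intervals, so the resulting network need not be irreducible.

\textbf{Stable equilibria alone do not suffice.}
We construct a smooth type-K monotone network of five agents whose equilibria are exactly the consensus states, and which has a nonconstant periodic trajectory. Its equilibria are stable and its trajectories are bounded, because all cubes $[c\one,c'\one]$ are forward invariant. Thus the exclusion of repelling pairs cannot be dropped from Theorem~\ref{th:main} or Corollary~\ref{cor:cons}, and the family in Theorem~\ref{th:exact}$(b)$ cannot be reduced to $\{g\}$.

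Let $\theta$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to one on $[1,\infty)$. Let $\eta$ be smooth and positive, with $\eta(r)=3+3r/2$ on $[-1,1]$. Let $\Gamma$ be the Euclidean unit circle in the plane $y_1+y_2+y_3=0$ of $\R^3$. Choose a sequence $(w^k)$ dense in the open set $\mathcal O=\R^3\setminus(\Gamma-\R^3_{\ge0})$, and put
\[
U(y)=\sum_{k\ge1}2^{-k}\prod_{i=1}^3\theta(y_i-w_i^k).
\]
This function is smooth, nonnegative and nondecreasing. Since $\mathcal O+\R^3_{\ge0}=\mathcal O$, it is positive exactly on $\mathcal O$. With indices modulo $3$, consider
\begin{align*}
\dot p&=\theta(q-p)\bigl[(p+2)^2+U(y)\bigr]-\theta(p-q),\\
\dot q&=\theta(p-q)-\theta(q-p)\bigl[(q-2)^2+U(-y)\bigr],\\
\dot y_i&=y_{i+1}-y_i+\eta(y_i)\theta(q-y_i)-3\theta(y_i-p).
\end{align*}
Each right-hand side is nondecreasing in the other variables, so Assumption~\ref{as:K} holds.

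On the circle $p=-2$, $q=2$, $y\in\Gamma$, we have $\dot p=\dot q=0$ and $\dot y_i=y_{i+1}+y_i/2$. This field is tangent to $\Gamma$ and does not vanish on it. Hence the circle is a periodic orbit.

Consensus states are equilibria. To see that there are no others, consider three cases.
\begin{itemize}
\item If $p>q$, then $\dot p<0$.
\item If $p<q$, an equilibrium needs $p=-2$, $q=2$ and $U(y)=U(-y)=0$. Then $y$ lies between two points of $\Gamma$ in the componentwise order, which forces $y\in\Gamma$. So the state is on the periodic orbit.
\item If $p=q$, a largest $y_i$ exceeding $p$ has $\dot y_i<0$, and a smallest $y_i$ below $p$ has $\dot y_i>0$. So an equilibrium needs $y=p\one$.
\end{itemize}

\section{Concluding remarks}\label{sec:end}

The convergence theorem for K-topical systems on $\R^n$ is contained in the case $\kappa=1$ of a theorem valid for every finite $\kappa$, with bounded delays and persistent asynchronous updates. At $\kappa=\infty$, which for smooth systems is the absence of unstable eigenvalues, bounded trajectories still approach the equilibrium set but may fail to converge.

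One intermediate case is left open. Suppose that the matrices $Df(x)^k$, or $e^{tDf(x)}$, are bounded uniformly in the state and in forward time, and that an equilibrium exists. Corollary~\ref{cor:MY} applies, but we do not know whether every trajectory must converge.

\begin{thebibliography}{99}
\bibitem{DFG} D. Deplano, M. Franceschelli, and A. Giua, ``Novel stability conditions for nonlinear monotone systems and consensus in multi-agent networks,'' arXiv preprint, Jan. 2023.
\bibitem{AS} D. Angeli and E. D. Sontag, ``Translation-invariant monotone systems, and a global convergence result for enzymatic futile cycles,'' \emph{Nonlinear Anal. Real World Appl.}, vol. 9, 2008.
\bibitem{HJ} H. Hu and J. Jiang, ``Translation-invariant monotone systems, I: Autonomous/periodic case,'' \emph{Nonlinear Anal. Real World Appl.}, vol. 11, 2010.
\bibitem{J96} J. Jiang, ``Sublinear discrete-time order-preserving dynamical systems,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol. 119, 1996.
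\bibitem{Lins} B. Lins, ``Convergence of iterates in nonlinear Perron--Frobenius theory,'' arXiv:2207.14098.
\bibitem{DGF} D. Deplano, S. Grammatico, and M. Franceschelli, ``Non-Euclidean enriched contraction theory for monotone operators and monotone dynamical systems,'' arXiv:2506.17990.
\bibitem{JZ} J. Jiang and X.-Q. Zhao, ``Convergence in monotone and uniformly stable skew-product semiflows with applications,'' \emph{J. Reine Angew. Math.}, vol. 589, 2005.
\bibitem{TBT} P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis, ``Partially asynchronous, parallel algorithms for network flow and other problems,'' \emph{SIAM J. Control Optim.}, vol. 28, 1990.
\bibitem{J34} J. Jiang, ``Three- and four-dimensional cooperative systems with every equilibrium stable,'' \emph{J. Math. Anal. Appl.}, vol. 188, 1994.
\bibitem{Jan} J. Jiang, ``On the analytic order-preserving discrete-time dynamical systems in $\R^n$ with every fixed point stable,'' \emph{J. London Math. Soc.}, vol. 53, 1996.
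\bibitem{BL} J. Bernat and J. Llibre, ``Counterexample to Kalman and Markus--Yamabe conjectures in dimension larger than 3,'' \emph{Dynam. Contin. Discrete Impuls. Systems}, vol. 2, 1996.
\bibitem{GN} D. Gale and H. Nikaido, ``The Jacobian matrix and global univalence of mappings,'' \emph{Math. Ann.}, vol. 159, 1965.
\bibitem{J94} J. Jiang, ``On the global stability of cooperative systems,'' \emph{Bull. London Math. Soc.}, vol. 26, 1994.
\bibitem{MR} J. Mor\'e and W. Rheinboldt, ``On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings,'' \emph{Linear Algebra Appl.}, vol. 6, 1973.
\bibitem{DRW} S. Dashkovskiy, B. R\"uffer, and F. Wirth, ``Small gain theorems for large scale systems and construction of ISS Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol. 48, 2010.
\bibitem{DH} E. N. Dancer and P. Hess, ``Stability of fixed points for order-preserving discrete-time dynamical systems,'' \emph{J. Reine Angew. Math.}, vol. 419, 1991.
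\bibitem{SW} E. D. Sontag and Y. Wang, ``A cooperative system which does not satisfy the limit set dichotomy,'' \emph{J. Differential Equations}, vol. 224, 2006.
\end{thebibliography}

\end{document}
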